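# MINIMAX RATES OF TESTING IN VARYING COEFFICIENT ADDITIVE MODELS UNDER FEEDBACK WITH BOUNDED DESIGN DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study tests of a parametric form for one coefficient function when the predictors may depend on past responses, without stationarity or mixing. The predictors are bounded, the errors are sub-Gaussian martingale differences, the tested function has Hölder smoothness $\beta>1$, and distance from the null is measured in the empirical norm. Suppose that the conditional density of the predictors given the past, relative to a known product measure, is only bounded above. If the other coefficient functions have smoothness at least $\beta+1/4$, the minimax rate of testing is $n^{-(4\beta+1)/(8\beta+6)}$. This lies strictly between the classical rates of testing and of estimation. If they have smoothness at least $2\beta$, we find the rate, up to constants, for every lower bound $0\le\lambda\le1/2$ and upper bound $2\le\Lambda\le\infty$ on the density. The optimal test is defined by a finite convex program and is not computationally efficient.

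*Key words and phrases:* Adaptive design, feedback, local time, minimax testing, varying coefficient models.

## 1. Introduction

In the varying coefficient additive model (Hastie and Tibshirani (1993)), each slope of a linear regression is a smooth function of its own covariate. With predictors $W^i=(\mathbf X^i,\mathbf T^i)$,

$$Y^i=m(W^i)+\epsilon^i,\qquad m(\mathbf x,\mathbf t)=\sum_{j=1}^d f_j(x_j)t_j,\qquad 1\le i\le n.\tag{1.1}$$

Park, Hwang, and Park (2011) tested whether one coefficient $f_s$ belongs to a parametric family. For smoothness $\beta$ they obtained the rate $n^{-2\beta/(4\beta+1)}$ of Ingster (1993). They wished to cover endogenous predictors, and so allowed the predictors to be stationary and geometrically mixing. Mixing is an assumption of short memory, whereas in an adaptive experiment or a controlled system a response can influence all later predictors. We ask how small a departure from the null can then be detected.

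Let $\pi_i$ be the conditional law of $W^i$ given all earlier observations. Our only restriction on the dependence of the predictors is

$$\lambda\nu\le\pi_i\le\Lambda\nu,\tag{1.2}$$

where $\nu$ is a known product measure. The floor $\lambda\in[0,1/2]$ and the ceiling $\Lambda\in[2,\infty]$ may vary with $n$. The values $\lambda=0$ and $\Lambda=\infty$ impose no restriction. Define $r_n=\{R(n)/n\}^{1/2}$, where

$$R(n)=\min\Big\{n^{\frac1{2\beta+1}},\ (n\Lambda)^{\frac2{4\beta+3}},\ (n\lambda^{-2\beta})^{\frac1{4\beta+1}},\ \big[n\Lambda(\Lambda/\lambda)^{\frac{4\beta-1}3}\big]^{\frac1{4\beta+1}}\Big\}.\tag{1.3}$$

For $\beta>1$, bounded predictors and sub-Gaussian errors, we show that $r_n$ is the minimax rate of testing in the empirical norm, provided that $d=1$ or the other coefficients have smoothness $q\ge2\beta$.

The central case is that of a fixed ceiling and no floor. There $q\ge\beta+1/4$ suffices, and the rate is

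$$n^{-(4\beta+1)/(8\beta+6)}.$$

Thus feedback destroys Ingster's rate, yet testing remains polynomially easier than estimation. For $\beta=2$ the exponent is $9/22$, against $4/9$ for classical testing and $2/5$ for estimation. When $\lambda=0$ and the reference law of $\mathbf T$ has a suitable atom, we also find the rate for every $q>1$.

The classical theory of rate-optimal specification tests, as in Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002), concerns designs without feedback. Bull (2017) allowed a semimartingale signal to depend on past noise and obtained near-optimal rates in the supremum norm. Lattimore (2023) and Lin et al. (2023) studied the cost of adaptive covariates for estimating a linear functional. The upper bound in (1.2) is the smoothness condition of online learning; see Rakhlin, Sridharan, and Tewari (2011), and Block, Rakhlin, and Shetty (2024), who studied prediction under it. To our knowledge the rate (1.3) has not appeared in this literature.

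The lower bound uses a design of Robbins–Monro type, which samples near the zeros of the current estimate of the signal. The upper bound shows that no design can hide a signal better. Its main point is that sampling near a zero of a posterior mean makes that mean move, while a martingale can accumulate only a limited amount of variation near zero.

Section 2 defines the test statistic and Section 3 controls its size. Section 4 treats power and optimality. Section 5 discusses an adaptive experiment and the limits of the results. The assumptions and proofs are in Section 6.

## 2. Proposed Test Statistic

Let $\mathcal H(\beta,L)$ be a Hölder ball on $[0,1]$. Let $\mathcal M$ consist of the functions $m$ in (1.1) with $f_s\in\mathcal H(\beta,L)$ and $f_j\in\mathcal H(q,L)$ for $j\ne s$. The null hypothesis is

$$H_0:\ f_s\in\mathcal F_0=\{g(\cdot,\theta):\theta\in\Theta\},$$

and $\mathcal M_0$ is the corresponding subset of $\mathcal M$. As there is no stationary design law, we measure the departure from $H_0$ by

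$$\Delta_n^2=\inf_{m_0\in\mathcal M_0}n^{-1}\sum_{i=1}^n\{m(W^i)-m_0(W^i)\}^2 .$$

This is the part of the departure that the other components cannot absorb. If $d=1$ and $T^i\equiv1$, then $\Delta_n$ is the empirical distance from $f_s$ to $\mathcal F_0$.

Write $R=R(n)$. Put $Q=n^{1/(2q+1)}$ if $d\ge2$ and $Q=\log n$ if $d=1$, and let $\bar r_n^2=(R+Q)/n$. All nets are taken in the supremum norm. Let $\mathcal N_0\subset\mathcal M_0$ be a $(Q/n)^{1/2}$-net with $\log|\mathcal N_0|\le CQ$, and let $\mathcal N\subset\mathcal M$ be a finite $n^{-1}$-net.

We first round the data. Partition the predictor space into cubes of side $1/n$, let $\tilde W^i$ be the center of the cube containing $W^i$, and let $\tilde\nu$ be the image of $\nu$. Obtain $\tilde Y^i$ by truncating $Y^i$ at $\pm\log n$ and rounding toward zero to a multiple of $1/n$. The statistic is

$$V_n=\min_{m_0\in\mathcal N_0}S_n(m_0),\qquad S_n(m_0)=n^{-1}\sum_{i=1}^n\{Z^i-m_0(\tilde W^i)\}\{\tilde Y^i-m_0(\tilde W^i)\}.$$

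Here $Z^i$ is an *instrument*, that is, a function of $\tilde W^i$ and the earlier rounded observations. It plays the role of an independent replicate of $Y^i$.

To choose it, let $\mathcal P$ be the set of joint laws of the rounded data and of random elements $m\in\mathcal N$, $m_0\in\mathcal N_0$, $\iota\in\{-1,0,1\}$ with the following properties.

(P1) Given $m$ and the rounded past, the law of $\tilde W^i$ lies between $\lambda\tilde\nu$ and $\Lambda\tilde\nu$.

(P2) Given $m$, the rounded past and $\tilde W^i$, the mean of $\exp\{(\tilde Y^i/b)^2\}$ is at most 2, and the mean of $\tilde Y^i$ is within $b/n$ of $m(\tilde W^i)$.

The pair $(m_0,\iota)$ may depend on $m$ and all the data in any way. The constraints are linear, so $\mathcal P$ is a polytope. We take the constant $b$ large enough that (P1) and (P2) hold under every law in the model, once $m$ is replaced by a nearest element of $\mathcal N$.

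With $\psi=\iota(m-m_0)$ and $\gamma=C_1(R+Q)$ for a large constant $C_1$, define

$$\Psi(Z,P)=E_P\sum_{i=1}^n\Big[\{Z^i-m(\tilde W^i)\}\psi(\tilde W^i)-\frac{\psi(\tilde W^i)^2}4+\frac{\{Z^i-m(\tilde W^i)\}^2}{4\gamma}\Big].$$

We use an instrument that minimizes the convex function $\max_{P\in\mathcal P}\Psi(Z,P)$ to within one.

## 3. Size of the Test

The following bound holds under both the null and the alternative. It makes no use of the design mechanism beyond (1.2).

**Theorem 1.** *Suppose that* (A1)–(A4) *of Section 6.1 hold. There are constants $C_0$ and $n_0$, not depending on $\lambda$ or $\Lambda$, such that for $n\ge n_0$, $0<\alpha<1$ and every law in the model,*

$$P\big(\Delta_n^2/4-v_{n,\alpha}\le V_n\le3\Delta_n^2+v_{n,\alpha}\big)\ge1-\alpha,\qquad v_{n,\alpha}=C_0\bar r_n^2/\alpha .$$

Under $H_0$ we have $\Delta_n=0$. Hence the test that rejects when $V_n>v_{n,\alpha}$ has size at most $\alpha$.

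## 4. Properties Under Local Alternatives

### 4.1. Power

Since $\Delta_n$ is random, we count an error of the second kind when $H_0$ is accepted although $\Delta_n$ is large, much as in Bull (2017). The minimax risk at distance $r$ is

$$\mathcal R_n(r)=\inf_\phi\Big\{\sup_{P\in H_0}P(\phi=1)+\sup_PP(\phi=0,\ \Delta_n\ge r)\Big\}.$$

The infimum is over all tests, and the suprema are over laws satisfying (A1)–(A4). We call $r_n'$ the *minimax rate* if, for each $\alpha\in(0,1)$, there are $c,C>0$ such that $\mathcal R_n(Cr_n')\le\alpha$ and $\mathcal R_n(cr_n')\ge1-\alpha$ for large $n$.

By Theorem 1, $P(V_n\le v_{n,\alpha},\ \Delta_n^2\ge9v_{n,\alpha})\le\alpha$. Therefore

$$\mathcal R_n\big(3v_{n,\alpha}^{1/2}\big)\le2\alpha.\tag{4.1}$$

### 4.2. Rate-optimality

**Theorem 2.** *Assume* (A1)–(A4), *and that $d=1$ or $q>\beta$. For each $\alpha\in(0,1)$ there is $c>0$ such that $\mathcal R_n(cr_n)\ge1-\alpha$ for large $n$, uniformly in $\lambda$ and $\Lambda$. This holds even with Gaussian errors of known variance and one known rule for choosing the predictors.*

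**Theorem 3.** *Assume* (A1)–(A4), *with $d\ge2$ and $\lambda=0$. Suppose that the reference law $\tau$ of $\mathbf T$ has an atom $\mathbf t^*$ with $t_s^*t_j^*\ne0$ for some $j\ne s$. Then $\mathcal R_n(cn^{-q/(2q+1)})\to1$ for some $c>0$.*

Together with (4.1), these give the main result. For part (c), note that $Q\ge R$ when $q\le\beta$.

**Corollary 1.** *Assume* (A1)–(A4).

(a) *If $d=1$ or $q\ge2\beta$, the minimax rate is $r_n$ for all sequences $\lambda\in[0,1/2]$ and $\Lambda\in[2,\infty]$.*

(b) *If $\lambda=0$, $\Lambda<\infty$ is fixed, and $d=1$ or $q\ge\beta+1/4$, the minimax rate is $n^{-(4\beta+1)/(8\beta+6)}$.*

(c) *Under the conditions of Theorem 3, the minimax rate is $\max\{r_n,n^{-q/(2q+1)}\}$ for all $\beta,q>1$.*

### 4.3. The regimes

Three cases of (1.3) display its four terms.

(i) *No floor.* If $\lambda=0$, then

$$r_n=\min\big\{\Lambda^{1/(4\beta+3)}n^{-(4\beta+1)/(8\beta+6)},\ n^{-\beta/(2\beta+1)}\big\}.$$

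The ceiling helps as long as $\Lambda\ll n^{1/(4\beta+2)}$.

(ii) *A fixed ceiling.* If $\Lambda<\infty$ is fixed, then

$$r_n\asymp\min\big\{n^{-(4\beta+1)/(8\beta+6)},\ \lambda^{-(4\beta-1)/(24\beta+6)}n^{-2\beta/(4\beta+1)}\big\}.\tag{4.2}$$

(iii) *No ceiling.* If $\Lambda=\infty$, then

$$r_n=\min\big\{n^{-\beta/(2\beta+1)},\ (n\lambda^{1/2})^{-2\beta/(4\beta+1)}\big\}.$$

An uneven design alone does not cause these losses. Take $d=1$, a simple null, and Gaussian errors of known variance that are independent of all the predictors. Conditionally on any design, the chi-square test based on piecewise polynomials with $M$ pieces detects $n\Delta_n^2\ge C(M^{1/2}+nM^{-2\beta})$. Optimizing $M$ gives Ingster's rate.

## 5. The Results in Practice

### 5.1. An adaptive experiment

Let $Y^i=f(X^i)T^i+\epsilon^i$, where each covariate $X^i$ is uniform and independent of the past. The treatment $T^i\in\{0,1\}$ is assigned with a probability that depends on $X^i$ and the past, and is clipped to $[\lambda/2,1-\lambda/2]$. Then (1.2) holds with $\Lambda=2$ and $\tau$ uniform on $\{0,1\}$.

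By Remark 1 in Section 6.3, Theorem 2 remains true in this smaller model, so its minimax rate is (4.2). Clipping at a level below $n^{-3/(4\beta+3)}$ therefore does not improve the rate. Ingster's rate is retained only if $\lambda$ is bounded away from zero.

### 5.2. Limitations

The program that defines the instrument has at least exponential size, and it uses $\nu$, $\lambda$, $\Lambda$ and the constants of the model. We do not provide an efficient algorithm or adaptation to unknown smoothness. Outside the cases of Corollary 1, the term $Q$ in the upper bound need not be sharp. The lower bounds concern the worst design in a class, and a particular autoregression may be easier.

## 6. Technical Details

### 6.1. Assumptions

Let $\mathcal G_i$ be generated by the first $i$ observations, and $\mathcal G_i^-$ by $\mathcal G_{i-1}$ and $W^i$. A function is in $\mathcal H(\beta,L)$ if its derivatives of orders $0,\ldots,\lceil\beta\rceil-1$ are bounded by $L$, and the last is Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

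(A1) $E(\epsilon^i\mid\mathcal G_i^-)=0$ and $E[\exp\{(\epsilon^i/\sigma)^2\}\mid\mathcal G_i^-]\le2$ for a constant $\sigma>0$.

(A2) $W^i\in[0,1]^d\times[-1,1]^d$, and (1.2) holds with $0\le\lambda\le1/2$ and $2\le\Lambda\le\infty$. Here $\nu$ is the product of Lebesgue measure and a probability measure $\tau$ for which $\Sigma=\int\mathbf t\mathbf t^\top d\tau$ is invertible.

(A3) $m\in\mathcal M$, with $\beta>1$ and $q>1$.

(A4) $\Theta$ is a bounded subset of a Euclidean space, and $\theta\mapsto g(\cdot,\theta)$ is Lipschitz in the supremum norm. Also $\mathcal F_0\subset\mathcal H(\beta,L)$, and some $g_0\in\mathcal F_0$ lies in $\mathcal H(\beta,L/2)$.

The constants $c,C$ depend only on $d,\beta,q,L,\sigma,\tau$ and $\mathcal F_0$, and $n$ is taken large. We use the fact that $\mathcal H(\beta,L)$ has an $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-1/\beta}$ (van der Vaart and Wellner (1996), Theorem 2.7.1).

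The first lemma identifies the scales used in both bounds. In $R(\ell)$ we keep the same $\lambda$ and $\Lambda$.

**Lemma 1.** *For $1\le\ell\le n$, put*

$$\rho=R(\ell),\qquad M_0=\max\{\rho,(\ell\lambda\rho)^{1/(2\beta+1)}\},\qquad N_0=\rho M_0^{2\beta}.$$

*Then $\ell^{1/(4\beta+1)}\le\rho\le(\ell/n)^{1/(4\beta+1)}R$ and $M_0\le\rho^2$. Moreover,*

$$N_0\le\ell,\qquad N_0\rho M_0^{-1/2}\le\ell\Lambda,\tag{6.1}$$

*and at least one of these two is an equality.*

**Proof.** Each term of $R(\ell)$ is a power of $\ell$, with exponent at least $1/(4\beta+1)$, times a factor that is at least one. This gives the bounds on $\rho$, and then $M_0\le\rho^2$.

Substitute the two candidates for $M_0$ into (6.1). The first inequality says that $\rho$ is at most the first and third terms of $R(\ell)$. The second says that $\rho$ is at most the second and fourth terms. The cases of equality correspond. ∎

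### 6.2. Proof of Theorem 1

We may assume $q\ge\beta$. Otherwise we replace $\beta$ by $q$ and enlarge $L$, after which $R\le Q$. In this subsection we drop the tildes, so that $W^i,Y^i,\nu,\pi_i,\mathcal G_i$ and $\mathcal G_i^-$ refer to the rounded data.

Let $\mathcal B$ be the convex set of functions $\sum_jf_j(x_j)t_j$ with all $f_j\in\mathcal H(\beta,L')$. Choose $L'$ so that $\mathcal B$ contains $\mathcal M$ and $\mathcal M-\mathcal M$. Nets of $\mathcal B$ are taken to lie in $\mathcal B$ and to contain zero. For $M\ge1$ we have three facts.

(F1) Every $\psi\in\mathcal B$ is uniformly within $CM^{-\beta}$ of a fixed linear space $\mathcal V_M$ of dimension at most $CM$.

(F2) There is a kernel with $\int K_M(w,\cdot)^2d\nu\le CM$ and $|\psi(w)-\int K_M(w,\cdot)\psi\,d\nu|\le C(M^{-\beta}+n^{-1})$ for all $w$ and all $\psi\in\mathcal B$.

(F3) The increments $\delta_i$ of a $\mathcal B$-valued martingale satisfy $\sum_iE\|\delta_i\|_\infty^2\le C$.

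For (F1), use piecewise polynomials of degree $\lceil\beta\rceil-1$ on $\lceil M\rceil$ equal intervals. Let $k_M$ be their projection kernel in $L_2[0,1]$. For (F2), take the marginal integration kernel $\sum_jt_jk_M(x_j,x_j')(\Sigma^{-1}\mathbf t')_j$ and average its second argument over each cube under the reference measure. Rounding costs $C/n$, since this kernel is bounded in $L_1$ and $\psi$ is Lipschitz. Finally, (F3) holds because the Hilbert norm $\{\sum_j\int(f_j^2+f_j'^2)\}^{1/2}$ is bounded on $\mathcal B$ and dominates a multiple of the supremum norm.

In Lemmas 2–6 we fix $P\in\mathcal P$. The fields $\mathcal G_i$ contain only the data, and (1.2) holds for them by averaging (P1) over $m$. Define

$$\bar Y^i=E(Y^i\mid\mathcal G_i^-),\quad\xi_i=Y^i-\bar Y^i,\quad\mu_i=E(\psi\mid\mathcal G_i),\quad\delta_i=\mu_i-\mu_{i-1},$$

$$D=E\sum_i\psi(W^i)^2,\qquad B=1+E\sum_i\mu_{i-1}(W^i)^2,\qquad U=D+Q+RB.$$

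Note that $|\xi_i|\le2\log n$ and $E(\xi_i^2\mid\mathcal G_i^-)\le C$.

Part (a) of the next lemma is the information argument of Russo and Zou (2016). Part (b) is an elementary norm comparison of the kind used by Block, Rakhlin, and Shetty (2024).

**Lemma 2.** *Let $K$ be a random element with at most $e^H$ values.*

(a) *$E\sum_i\{E(Y^i\mid\mathcal G_i^-,K)-E(Y^i\mid\mathcal G_i^-)\}^2\le CH$. The same holds if $m$ is added to both conditions.*

(b) *Let $g_i(k,\cdot)$ be $\mathcal G_{i-1}$-measurable functions with values in $[0,G]$. Then each of $E\sum_ig_i(K,W^i)$ and $E\sum_i\int g_i(K,\cdot)d\pi_i$ is at most twice the other plus $2GH$.*

**Proof.** By (P2), $Y^i$ is conditionally sub-Gaussian, whether or not $m$ is given. The variational formula for relative entropy bounds the $i$th term in (a) by $C$ times the conditional mutual information of $K$ and $Y^i$. By the chain rule, these informations sum to at most $H$.

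For (b), use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. For fixed $k$, the exponentials of

$$G^{-1}\sum_i\Big\{g_i(k,W^i)-2\int g_i(k,\cdot)d\pi_i\Big\},\qquad G^{-1}\sum_i\Big\{\frac12\int g_i(k,\cdot)d\pi_i-g_i(k,W^i)\Big\}$$

have mean at most one. By Jensen's inequality, the maximum of either expression over $k$ has mean at most $H$. ∎

**Lemma 3.** *Let $a_i$ be measurable with respect to $(\mathcal G_i^-,m,m_0,\iota)$, and put $\|a\|^2=E\sum_ia_i^2$. Then*

$$\Big|E\sum_i\{Y^i-m(W^i)\}a_i\Big|\le CQ^{1/2}\|a\|.\tag{6.2}$$

*If also $a_i=0$ when $\iota=0$, then*

$$\Big|E\sum_i\xi_ia_i\Big|\le CU^{1/2}\|a\|.\tag{6.3}$$

*Finally, $E\sum_i\{\bar Y^i-m(W^i)\}^2\le CR^2$.*

**Proof.** Let $\hat Y^i=E(Y^i\mid\mathcal G_i^-,m,m_0,\iota)$ and $\check Y^i=E(Y^i\mid\mathcal G_i^-,m_0,\iota)$. Lemma 2(a) with $K=(m_0,\iota)$, together with (P2), gives

$$E\sum_i\{\hat Y^i-m(W^i)\}^2\le CQ,\qquad E\sum_i(\check Y^i-\bar Y^i)^2\le CQ.$$

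The first bound proves (6.2). Since conditional expectation minimizes squared error,

$$E\sum_i\iota^2(\hat Y^i-\check Y^i)^2\le E\sum_i\iota^2\{\hat Y^i-m_0(W^i)\}^2\le2D+CQ.$$

Thus $E\sum_i\iota^2(\hat Y^i-\bar Y^i)^2\le CU$, which proves (6.3).

For the last claim, let $m'$ be nearest to $m$ in an $\varepsilon$-net of $\mathcal B$, with $\varepsilon=n^{-\beta/(2\beta+1)}$. Then $E(Y^i\mid\mathcal G_i^-,m')$ is within $2\varepsilon+b/n$ of $m(W^i)$. Lemma 2(a) gives the bound $Cn^{1/(2\beta+1)}\le CR^2$. ∎

A *selection* is a sequence $\mathcal A=(\mathcal A_i)$ of $\mathcal G_{i-1}$-measurable sets of grid points. Put

$$|\mathcal A|=E\sum_i\pi_i(\mathcal A_i),\qquad I(\mathcal A)=E\sum_i\xi_i1_{\mathcal A_i}(W^i)\psi(W^i).$$

A *block* is an interval of times, of length $\ell$ and with last element $i_*\le n-\ell$. A selection lies in the block if it is empty at all other times. Since $E\int\mu_i^2d\nu$ is nondecreasing in $i$, the floor in (1.2) gives

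$$\ell\lambda\,E\int\mu_{i_*}^2d\nu\le B.\tag{6.4}$$

We also use the identity

$$E\{\xi_i\,\mathcal L_i(\psi)\}=E\{\xi_i\,\mathcal L_i(\delta_i)\},\tag{6.5}$$

valid for every $\mathcal G_i^-$-measurable linear functional $\mathcal L_i$. To see it, condition on $\mathcal G_i$, and then use $E(\xi_i\mid\mathcal G_i^-)=0$.

**Lemma 4.** *Let $M\ge1$. Every selection satisfies*

$$|I(\mathcal A)|\le C(U|\mathcal A|)^{1/2}M^{-\beta}+CM^{1/2}(U+|\mathcal A|M^{-2\beta})^{1/2}.\tag{6.6}$$

*If $\lambda>0$ and $\mathcal A$ lies in a block, then also*

$$|I(\mathcal A)|\le C(U|\mathcal A|)^{1/2}(M^{-\beta}+n^{-1})+C\{|\mathcal A|MB/(\ell\lambda)\}^{1/2}.\tag{6.7}$$

**Proof.** For (6.6), let $\psi'$ be nearest to $\psi$ in an $M^{-\beta}$-net of $\mathcal B$. Apply (6.3) to the part $\psi-\psi'$. To the rest apply Lemma 2(a) with $K=\psi'$ and the Cauchy–Schwarz inequality.

For (6.7), replace $\psi(W^i)$ by $\int K_M(W^i,\cdot)\psi\,d\nu$. By (F2) and (6.3), the error is at most the first term. By (6.5) and the Cauchy–Schwarz inequality, what remains is at most

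$$(C|\mathcal A|M)^{1/2}\Big(\sum_{i\le i_*}E\int\delta_i^2d\nu\Big)^{1/2}.$$

Orthogonality of the increments and (6.4) finish the proof. ∎

The next lemma exploits the ceiling. Its first step is a discrete form of Tanaka's formula, and its second follows the outlier removal of Dunagan and Vempala (2004). The last step is related to the trace inequality used by Russo and Van Roy (2016).

**Lemma 5.** *Consider a block, and suppose that $\Lambda\le n$, $1\le M\le N\le\ell$, and*

$$\ell M^{2+1/(2\beta)}\log n\le N^2.\tag{6.8}$$

*Let $\mathcal A$ lie in the block, with $|\mu_{i-1}|\le N^{-1/2}$ on $\mathcal A_i$. Put*

$$J=E\int_{\cup_i\mathcal A_i}|\mu_{i_*}|\,d\nu,\qquad F=\ell\Lambda MN^{-1/2}J.$$

*Then there is a selection $\mathcal A'\subset\mathcal A$ with $|\mathcal A\setminus\mathcal A'|\le N$ and*

$$|I(\mathcal A')|\le C\big\{U^{1/2}(|\mathcal A|+N)^{1/2}M^{-\beta}+F^{1/2}+FN^{-1/2}\log^2n+1\big\}.$$

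**Proof.** We work on the support of $\nu$, and all sums run over the block.

*Step 1: variation near zero.* Put $\kappa=N^{-1/2}$. Define $\omega$ by $\omega(0)=\omega'(0)=0$ and $\omega''=1_{[-2\kappa,2\kappa]}$, so that $0\le\omega(y)\le2\kappa|y|$. At a fixed grid point $w$, the quantity

$$\omega(\mu_i)-\omega(\mu_{i-1})-\omega'(\mu_{i-1})\delta_i$$

is nonnegative. It is at least $\min(\delta_i^2,\kappa|\delta_i|)/2$ when $w\in\mathcal A_i$.

Sum it from the first time that $w\in\mathcal A_i$ up to $i_*$. That first time is predictable, so the linear terms have mean zero, and the other terms telescope. Integrating over $w$ and using $\pi_i\le\Lambda\nu$, we obtain

$$E\sum_i\int_{\mathcal A_i}\min(\delta_i^2,\kappa|\delta_i|)\,d\pi_i\le4\Lambda\kappa J.\tag{6.9}$$

*Step 2: deleting points of high leverage.* For $\mathcal A_i'\subset\mathcal A_i$, let $\pi_i'=1_{\mathcal A_i'}\pi_i+n^{-2}\nu$, and denote its total mass by $|\pi_i'|$. Let $\Pi_i$ be the orthogonal projection of $L_2(\pi_i')$ onto $\mathcal V_M$, with kernel $\Pi_i(w,w')$. Put $\Gamma=C_2\ell MN^{-1}\log n$.

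Start from $\mathcal A_i'=\mathcal A_i$. As long as some $w\in\mathcal A_i'$ has $\Pi_i(w,w)>\Gamma$, delete one such point and recompute $\Pi_i$. Each deletion multiplies the Gram determinant of a fixed basis by

$$1-\pi_i(\{w\})\Pi_i(w,w)\le\exp[-\Gamma\pi_i(\{w\})].$$

Since $n^{-2}\nu\le\pi_i'\le(n+1)\nu$ throughout, the log-determinant falls by at most $CM\log n$ in total. For large $C_2$ the deleted mass is therefore at most $N/\ell$, so $|\mathcal A\setminus\mathcal A'|\le N$.

At the end, $|\Pi_i(w,w')|\le\Gamma$ on $\mathcal A_i'\times\mathcal A_i'$. As for any projection kernel,

$$\int\Pi_i(w,\cdot)^2d\pi_i'=\Pi_i(w,w),\qquad\int\Pi_i(w,w)\,d\pi_i'(w)\le CM.\tag{6.10}$$

*Step 3: the residual.* We claim that

$$E\sum_i1_{\mathcal A_i'}(W^i)(\psi-\Pi_i\psi)^2(W^i)\le C(|\mathcal A|+N)M^{-2\beta}.\tag{6.11}$$

This needs an argument because $\psi$ and $W^i$ are dependent. For any function $\varphi$,

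$$(\varphi-\Pi_i\varphi)^2(w)\le2\|\varphi\|_\infty^2\{1+\Pi_i(w,w)|\pi_i'|\}.\tag{6.12}$$

Let $\psi'$ be nearest to $\psi$ in an $M^{-\beta-1/2}$-net of $\mathcal B$. By (6.10) and (6.12), the part $\psi-\psi'$ contributes at most $C(|\mathcal A|+1)M^{-2\beta}$.

For a fixed element $k$ of the net, put $g_i(k,\cdot)=1_{\mathcal A_i'}(k-\Pi_ik)^2$. By (F1) and (6.12), $g_i\le C\Gamma M^{-2\beta}$. By (F1) and the projection property, $\int g_i\,d\pi_i\le CM^{-2\beta}|\pi_i'|$. Lemma 2(b) now bounds the contribution of $\psi'$ by

$$CM^{-2\beta}\{|\mathcal A|+1+\Gamma M^{1+1/(2\beta)}\}.$$

With (6.8), this proves (6.11). By (6.3), replacing $\psi$ by $\Pi_i\psi$ in $I(\mathcal A')$ costs at most the first term of the asserted bound.

*Step 4: the projection.* By (6.5), it remains to bound

$$E\sum_i\xi_i1_{\mathcal A_i'}(W^i)\int\Pi_i(W^i,\cdot)\,\delta_i\,d\pi_i'.$$

Split $\pi_i'$ into the restriction of $\pi_i$ to $\mathcal A_i'\cap\{|\delta_i|>\kappa\}$ and a remainder. By (6.9), the first part contributes, in absolute value, at most

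$$2\log n\cdot\Gamma\cdot4\Lambda J\le CFN^{-1/2}\log^2n.$$

For the remainder, the Cauchy–Schwarz inequality, (6.9), (6.10) and (F3) give the bound

$$(C\ell M)^{1/2}(4\Lambda\kappa J+Cn^{-2})^{1/2}\le C(F^{1/2}+1).\qquad∎$$

The following is the key inequality. The use of the cumulative density in its proof resembles the burn-in argument of Xie et al. (2023).

**Lemma 6.** $\big|E\sum_{i=1}^n\xi_i\psi(W^i)\big|\le C(RBU)^{1/2}$.

**Proof.** We first show that a block of length $\ell\ge n^{1/2}$ contributes at most $C(\rho BU)^{1/2}$. Here $\rho,M_0,N_0$ are as in Lemma 1, so $\rho$ exceeds a fixed positive power of $n$, and $\rho B\le U$.

Any selection in the block with $|\mathcal A|\le2N_0B$ satisfies

$$|I(\mathcal A)|\le C(\rho BU)^{1/2}.\tag{6.13}$$

To see this, take $M=M_0$ in Lemma 4. Use (6.6) if $M_0=\rho$. Otherwise use (6.7) and $\ell\lambda=M_0^{2\beta+1}/\rho$.

If $N_0=\ell$, then (6.13) covers the whole block. We may therefore assume that $\ell\Lambda=N_0\rho M_0^{-1/2}$, which implies $\Lambda\le n$.

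Fix $u$ with $1/(2\beta)<u<1/2$, as is possible since $\beta>1$. For integers $k\ge0$ with $2^kN_0\le\ell$, put $N=2^kN_0$ and $M=2^{ku}M_0$. Then

$$\ell M^{2+1/(2\beta)}N^{-2}\le M_0^{3/2+1/(2\beta)-2\beta}.$$

The exponent is negative, so (6.8) holds.

Let $p_i=d\pi_i/d\nu$ and $c_i=p_1+\cdots+p_i$. Call $w$ *eligible* at time $i$ and stage $k$ if $|\mu_{i-1}(w)|\le N^{-1/2}$ and, in the case $M_0=\rho$, also $c_i(w)>N$. The ineligible points form a selection of size at most

$$N(B-1)+E\int\sum_ip_i1\{c_i\le N\}\,d\nu\le NB.$$

We claim that every selection of eligible points in the block has

$$J\le CU^{1/2}M_0^{-\beta-1/2}.\tag{6.14}$$

If $M_0>\rho$, this follows from (6.4). If $M_0=\rho$, define predictable weights $v_i\in[0,1]$ by

$$v_ip_i=\min(c_i,N)-\min(c_{i-1},N).$$

Then $E\sum_iv_i(W^i)\le N$, and Jensen's inequality gives $NJ\le E\sum_i\int v_i|\psi|\,d\pi_i$. Apply Lemma 2(b) to an $N^{-1/2}$-net of $\mathcal B$, whose log-cardinality is at most $CN^{1/2}$. We obtain

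$$NJ\le2E\sum_iv_i(W^i)|\psi(W^i)|+CN^{1/2}\le C(NU)^{1/2}.$$

Since $N\ge N_0=M_0^{2\beta+1}$, this proves (6.14). In both cases it follows that

$$F\le C\rho^{3/2}U^{1/2}2^{k(u-1/2)}.$$

Now run through the stages in decreasing order of $k$, starting with the whole block. At each stage apply Lemma 5 to the eligible part of the current selection. Remove the resulting $\mathcal A'$, and pass the rest to the next stage. What is passed on has size at most $NB+N\le2NB$. Hence every stage starts with size at most $4NB$, for its own value of $N$.

By Lemma 5 and $N_0\ge\rho^{2\beta+1}$, the part removed at stage $k$ contributes at most

$$C(\rho BU)^{1/2}\big\{2^{k(1/2-u\beta)}+2^{k(u-1/2)/2}+2^{k(u-1)}\rho^{1/2-\beta}\log^2n\big\}+C.$$

There are $O(\log n)$ stages, and these bounds sum to at most $C(\rho BU)^{1/2}$. What remains after stage zero is covered by (6.13). This proves the bound for a block.

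Finally, take the first half of the times as a block, then the first half of the remaining times, and so on, rounding lengths down. Stop when the length would be below $n^{1/2}$. By Lemma 1, the bounds for these blocks sum to at most $C(RBU)^{1/2}$. At most $3n^{1/2}\le3R^{2\beta+1}$ times remain, and (6.6) with $M=R$ covers them. ∎

**Proof of Theorem 1.** For $P\in\mathcal P$, put $\mu_i^-=E(\psi\mid\mathcal G_i^-)$ and $B^-=E\sum_i\mu_i^-(W^i)^2$. Applying (F3) to the martingale $\mu_0,\mu_1^-,\mu_1,\ldots$ gives $B\le2B^-+C$. Consider the instrument

$$Z^i=\bar Y^i-\gamma\mu_i^-(W^i).$$

Since $\bar Y^i-m(W^i)=\{Y^i-m(W^i)\}-\xi_i$, Lemmas 3 and 6 give

$$\begin{aligned}\Psi(Z,P)&\le C(QD)^{1/2}+C(RBU)^{1/2}-\gamma B^--\frac D4+\frac{CR^2}\gamma+\frac{\gamma B^-}2\\&\le C(R+Q)+(CR-\gamma/2)B^-.\end{aligned}$$

For large $C_1$ the last term is not positive. Thus $\max_P\inf_Z\Psi\le C(R+Q)$.

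The function $\Psi$ is continuous, convex in $Z$ and linear in $P$, and $\mathcal P$ is compact and convex. By the minimax theorem (Sion (1958)), the maximum and infimum can be exchanged. Hence the instrument of Section 2 has $\Psi(Z,P)\le C(R+Q)$ for every $P\in\mathcal P$.

Fix a law in the model, and replace $m$ by a nearest element of $\mathcal N$. Identify functions with their vectors of values at the rounded predictors, and use Euclidean notation. Choose $(m_0,\iota)$ to maximize the integrand of $\Psi$ for each data set. Then

$$E\max_{m_0\in\mathcal N_0}\Big\{|\langle Z-m,m-m_0\rangle|-\frac{\|m-m_0\|^2}4\Big\}_++\frac{E\|Z-m\|^2}{4\gamma}\le C(R+Q).$$

Choosing $(m_0,\iota)$ in the same way in (6.2) gives

$$E\max_{m_0\in\mathcal N_0}\Big\{|\langle Y-m,m-m_0\rangle|-\frac{\|m-m_0\|^2}4\Big\}_+\le\sup_{D\ge0}\{C(QD)^{1/2}-D/4\}\le CQ.$$

Since $Z^i$ is $\mathcal G_i^-$-measurable, (P2) gives

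$$E|\langle Z-m,Y-m\rangle|\le C(E\|Z-m\|^2)^{1/2}\le C(R+Q).$$

The three inner products add up to $nS_n(m_0)-\|m-m_0\|^2$. Therefore there is $\Xi\ge0$ with $E\Xi\le C\bar r_n^2$ such that, for all $m_0\in\mathcal N_0$,

$$\frac{\|m-m_0\|^2}{2n}-\Xi\le S_n(m_0)\le\frac{3\|m-m_0\|^2}{2n}+\Xi.$$

The minimum of $n^{-1/2}\|m-m_0\|$ over $\mathcal N_0$ differs from $\Delta_n$ by at most $C(Q/n)^{1/2}$. Markov's inequality completes the proof. ∎

### 6.3. Proof of Theorem 2

Use Lemma 1 with $\ell=n$, and put $M=\lceil M_0\rceil$ and $h=M_0^{1/2}/R\le1$. Then

$$N_0\le n,\qquad N_0\le n\Lambda h,\qquad n\lambda\le N_0h^2.\tag{6.15}$$

*The alternatives.* Let $v:\mathbb R\to\mathbb R^2$ be smooth and supported in $(0,1)$, with $|v|\le1$ and $v(u)=(\cos8\pi u,\sin8\pi u)$ on $[1/4,3/4]$. Split $[0,1/4]$ into $M$ equal bins. In bin $k$ use the local coordinate $u=4Mx_s-k+1$, and put $v_k(w)=v(u)t_s$. For a small constant $a>0$, let $A=aM_0^{-\beta}$ and

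$$m_\vartheta(w)=g_0(x_s)t_s+A\sum_{k=1}^M\vartheta_k^\top v_k(w),\qquad\vartheta_k\in\{-1,1\}^2.$$

These functions lie in $\mathcal M$. Give the $\vartheta_k$ independent uniform priors, and take independent $N(0,\sigma_0^2)$ errors with $\sigma_0=\sigma/2$. The constants $c,C$ below do not depend on $a$.

If the predictors are chosen by a rule that uses only the observed past, that rule cancels from the posterior. The posterior is then a product over $k$ and a fixed function of the data. Let $\bar\vartheta_{k,i}$ be the posterior mean of $\vartheta_k$ after $i$ observations.

*The design.* At time $i$, let $u_k$ be the smallest zero of $\bar\vartheta_{k,i-1}^\top v(u)$ in $[3/8,5/8]$. The *window* of bin $k$ is the set $|u-u_k|\le h/8$. On it,

$$|\bar\vartheta_{k,i-1}^\top v(u)|\le4h|\bar\vartheta_{k,i-1}|.$$

Draw $W^i$ as follows.

1. With probability $\lambda$, draw from $\nu$.
2. With probability $N_0/(32n)$, choose $k$ uniformly, and draw from $\nu$ conditioned on $x_s$ lying in the window of bin $k$.
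3. Otherwise, draw from $\nu$ conditioned on $x_s>1/4$.

The second component has density $N_0/(2nh)\le\Lambda/2$ on the windows, so (1.2) holds. Let $P_0$ be the law with this rule and $m=g_0t_s$, and let $P_1$ be the mixture over $\vartheta$. Call time $i$ *informative* if $X_s^i\le1/4$ and $T_s^i\ne0$. By (6.15), the expected number of informative times is at most $N_0/2$.

*Indistinguishability.* The mutual information between $\vartheta$ and the data is at most the average Kullback–Leibler divergence of the alternatives from $P_0$. This is at most $CA^2N_0=Ca^2R$. Let $\mathrm{TV}_{k,i}$ be the total variation distance between the posterior of $\vartheta_k$ at time $i$ and its prior. Pinsker's inequality gives, for every $i$,

$$\sum_kE_1|\bar\vartheta_{k,i}|^2\le C\sum_kE_1\mathrm{TV}_{k,i}^2\le Ca^2R.\tag{6.16}$$

Given $\mathcal G_i^-$, the law of $Y^i-g_0(X_s^i)T_s^i$ under $P_1$ is a normal location mixture. Let $\eta,\eta'$ be independent draws of its location. The chi-square divergence of this mixture from $N(0,\sigma_0^2)$ is

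$$E\exp(\eta\eta'/\sigma_0^2)-1\le C\{(E\eta)^2+A^4\},$$

and it vanishes at times that are not informative. By the chain rule, (6.15) and (6.16),

$$\mathrm{KL}(P_1,P_0)\le CA^2(N_0h^2+n\lambda)\frac{a^2R}{M}+CA^4N_0\le Ca^4\Big(\frac{R^2h^2}{M_0}+RM_0^{-2\beta}\Big)\le Ca^4.$$

*Separation.* Put $G_k=\sum_i|v_k(W^i)|^2$. Each draw of type 2 in bin $k$ adds $(T_s^i)^2$ to $G_k$, and $N_0/M$ exceeds a power of $n$. By Chernoff bounds, with probability tending to one, all $G_k\ge cN_0/M$ and there are at most $N_0$ informative times.

By (6.16) and $R\le M$, with probability at least $1-Ca^2$, at least half of the bins have all four final posterior probabilities at least $1/8$. Condition on data that have all these properties.

Fix $m_0\in\mathcal M_0$, and consider the sum of $(m_\vartheta-m_0)^2(W^i)$ over the informative times in bin $k$. Its average over the four values of $\vartheta_k$ is at least $A^2G_k$. So in at least half of the bins, independently, it is at least $A^2G_k$ with posterior probability at least $1/8$. Outside posterior probability $e^{-cM}$, the sum over all informative times is therefore at least $c_1^2A^2N_0$, for a constant $c_1>0$.

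A $(c_1A/2)$-net of $\mathcal M_0$ has log-cardinality $O(M^{\beta/q}+\log n)=o(M)$, where the first term is absent if $d=1$. A union bound gives

$$P_1(\Delta_n\ge c_1ar_n/2)\ge1-Ca^2-o(1).$$

The total variation distance between $P_0$ and $P_1$ is at most $Ca^2$. Hence $\mathcal R_n(c_1ar_n/2)\ge1-Ca^2-o(1)$, and we take $a$ small. ∎

**Remark 1.** The proof uses the design only on $\{x_s\le1/4,\ t_s\ne0\}$. In the experiment of Section 5.1, assign treatment with probability $\lambda/2+N_0/(4nh)\le3/4$ in the windows and $\lambda/2$ elsewhere. This gives the same conditional law on that set, so the lower bound holds there too.

### 6.4. Proof of Theorem 3

Split $[0,1/4]$ into $M=\lceil Q\rceil$ equal bins. Let $I_k$ be the middle half of bin $k$, and let $b_k$ be a rescaled smooth bump that is supported in the bin and equals one on $I_k$. Put $A=aM^{-q}$ for a small fixed $a$.

Split $[0,1/4]$ also into $K=\lceil\log^2n\rceil$ pairs of equal intervals. In each pair, assign the middle half of one interval to a set $\mathcal X_0$ and that of the other to a set $\mathcal X_1$. Let $\chi$ be the sum of the corresponding bumps over $\mathcal X_1$. We can choose the assignment so that

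$$\operatorname*{average}_{\mathcal X_0\cup\mathcal X_1}\big|At_j^*\chi-(g-g_0)t_s^*-y\big|\ge A|t_j^*|/16\qquad(g\in\mathcal F_0,\ |y|\le2dL).\tag{6.17}$$

Indeed, fix a function $\varphi$. In each pair, one of the two assignments makes the average of $|\chi-\varphi|$ there at least $1/2$. A random assignment thus makes the overall average at least $1/8$, outside probability $e^{-cK}$. The functions $\varphi=\{(g-g_0)t_s^*+y\}/(At_j^*)$ have a $1/16$-net of size $n^{O(1)}$, and a union bound proves (6.17).

Under both hypotheses let $f_j=\sum_ka_kb_k$, with the $a_k$ independent and uniform on $\{0,A\}$. Let $f_s=g_0$ under the null and $f_s=g_0+A(t_j^*/t_s^*)\chi$ under the alternative. The other coefficients are zero, and the errors are Gaussian as before. For large $n$ these functions satisfy (A3).

An *idle* draw is a draw from $\nu$ conditioned on $x_s,x_j>1/4$. At each time $i\le n/2$, with probability $\tau(\{\mathbf t^*\})/128$, choose $k$ uniformly and draw from $\nu$ conditioned on $\mathbf t=\mathbf t^*$, $x_j\in I_k$ and $x_s\in\mathcal X_0$. Otherwise make an idle draw. Let $L_k(\cdot)$ be the likelihood of $a_k$ from these observations.

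We then mark bins, independently of one another.

- Under the null, bin $k$ can be marked only if $a_k=A$, and is then marked with probability $\min\{1,L_k(0)/L_k(A)\}$.
- Under the alternative, it can be marked only if $a_k=0$, and is then marked with probability $\min\{1,L_k(A)/L_k(0)\}$.

In both cases the responses in bin $k$ have density $\{L_k(0)+L_k(A)\}/2$, and their density on the event of a mark is $\min\{L_k(0),L_k(A)\}/2$.

For $i>n/2$ use the same sampling rule with $\mathcal X_1$ in place of $\mathcal X_0$, but make an idle draw if the chosen bin is unmarked. In a marked bin, $Y^i-g_0(X_s^i)T_s^i$ now has mean $At_j^*$ under both hypotheses. The two mixture laws of the data are therefore identical. For fixed coefficients, (A1) and (A2) hold with $\Lambda=2$, since in the second half they hold even given the marks.

It remains to bound $\Delta_n$ under the alternative. With probability tending to one, every bin is chosen of order $n/M$ times in each half. Since $A^2n/M\le a^2$, each bin is then marked with probability at least $1/4$. So at least $M/8$ bins are marked, again with probability tending to one.

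From each marked bin take the first $\lceil cn/M\rceil$ observations of each half. Given the coefficients, bin labels and marks, their positions are independent and uniform on the sets specified above. Fix $m_0\in\mathcal M_0$. By Jensen's inequality in the coordinates other than $x_s$, and by (6.17), the sum of $|m-m_0|(W^i)$ over these observations has mean at least $c_2nA$. It is at least $c_2nA/2$ outside probability $e^{-cnA}$.

A $(c_2A/4)$-net of $\mathcal M_0$ has log-cardinality $O(Q)=o(nA)$. A union bound and the Cauchy–Schwarz inequality give $\Delta_n\ge c_2A/4$ with probability tending to one. Since $A\asymp n^{-q/(2q+1)}$, the theorem follows. ∎
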